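# Sharp Worst-Case Rates for the SCW-FDR in Conformal Classification and Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified Mahalanobis Distance Conformal Prediction (MMDCP) runs the Benjamini–Hochberg (BH) procedure at level $\alpha$ in each of $K$ classes. Lin et al. (2025) measured its total error by the summarized class-wise false discovery rate (SCW-FDR) and gave the bound $\alpha$. We determine, up to universal constants, how far this bound can be lowered. For i.i.d. test points, $\alpha\le1/4$ and class probabilities at most $\tau\in[1/K,1]$, the worst-case SCW-FDR of oracle MMDCP has order
$$\alpha\tau\log(e/\tau)+\alpha(1+\alpha K)^{-3/4}.$$
The upper bound holds in finite samples for all fixed scores, and the lower bound also holds with estimated Mahalanobis scores. For balanced classes, the order $\alpha$ therefore cannot be improved while $K\le1/\alpha$, although each class-wise FDR is $O(\alpha/K)$. For fixed scores, a random reduction of the level removes the second term, while the first remains. Finally, for i.i.d. vectors of valid $p$-values in which an observation may be null for several classes, the worst-case SCW-FDR has order $\min\{\alpha\sqrt K,\alpha^{3/4}\}$.

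*Keywords:* Anti-concentration, Conformal inference, Label shift, Multiple hypothesis testing, Separate analyses

## 1 Introduction

We study the total error made when several false discovery rate (FDR) analyses are run on one test sample. The question arises in multi-class classification with outliers, where every observation is tested against every class. Bates et al. (2023) showed that the procedure of Benjamini and Hochberg (1995) controls the FDR with conformal $p$-values for one class. The MMDCP method of Lin et al. (2025) runs one such analysis per class. Its SCW-FDR is the expected ratio of all false rejections to all rejections, with at least one rejection counted for each class.

Lin et al. bound the SCW-FDR by $\alpha$ for large training samples (their Corollary 4). There are reasons to expect much more. With balanced classes, each class-wise FDR is $O(\alpha/K)$, and the SCW-FDR is the expectation of a weighted average of the class-wise false discovery proportions. In their four-class simulation, the class-wise FDRs and the SCW-FDR of MMDCP are all near $0.01$ at $\alpha=0.05$. However, the weights in this average are random. A single false rejection can trigger many other rejections and so raise the weight of its own class.

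Several authors have examined the pooling of separate analyses. Efron (2008, Section 5) argued that it is harmless when the expected numbers of discoveries are large, and noted the lack of an analytical result for BH. For independent $p$-values, Yekutieli (2008) approximated the pooled FDR by a multiple of $\alpha(R+K)/(R+1)$, where $R$ counts all rejections. Benjamini and Bogomolov (2014) and Peterson et al. (2016) showed that average and pooled error rates can differ greatly. Zrnic et al. (2020) bounded the marginal FDR of one BH analysis through the stability of its rejection count. The recent worst-case results of Barber and Samworth (2025) and Lei (2026) also concern one analysis. To our knowledge, the worst-case order of the SCW-FDR has not been determined.

Our study adds three results. First, we give matching upper and lower bounds for oracle MMDCP with i.i.d. test points. For balanced classes the rate is $\alpha$ up to $K\asymp1/\alpha$ and $\alpha^{1/4}K^{-3/4}$ afterwards. Second, we show that a randomized level lowers this rate to $\alpha\log(eK)/K$. Third, we find the sharp rate when the null sets of different classes may overlap. In that case class-wise FDR control does not give SCW-FDR control at any constant multiple of $\alpha$.

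The upper bounds rest on an anti-concentration inequality for many step-up procedures that share their data. Its proof adapts the correlation argument for the average sensitivity of monotone Boolean functions, and was suggested by Kane's (2014) treatment of unions of such functions.

Section 2 describes the model and the procedures. Section 3 states the results, Section 4 constructs the extremal examples, and Section 5 concludes. The upper bounds are proved in the Appendix.

## 2 Class-wise BH: Models and Algorithms

### 2.1 Models and Notation

Let $(Y_i,X_i)$, $1\le i\le m$, be the test observations. The unobserved label equals $k\in[K]=\{1,\dots,K\}$ with probability $\pi_k>0$, in which case $X_i\sim F_k$. With the remaining probability $\epsilon>0$, the observation is an outlier drawn from $F_e$. This is the generalized label shift model used by Guan and Tibshirani (2022) and Lin et al. (2025). Class $k$ has a training sample $X^k_1,\dots,X^k_{n_k}$.

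The letters $c,C$ denote positive universal constants that may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$, and $x\vee y=\max\{x,y\}$.

### 2.2 Conformal $p$-values and Mahalanobis Scores

A score $s_k$ gives the conformal $p$-value
$$p_k(x)=\frac{1+\#\{l\le n_k:s_k(X^k_l)\ge s_k(x)\}}{n_k+1}.$$
*Oracle MMDCP* uses $s_k(x)=\sum_j(x_j-\mu_{kj})^2/\sigma_{kj}^2$, where $\mu_{kj}$ and $\sigma_{kj}^2\in(0,\infty)$ are the coordinate means and variances of $F_k$. *Empirical MMDCP* replaces them by the sample means and variances of the same training sample.

### 2.3 Class-wise Testing and the SCW-FDR

For each $k$, BH is applied to $p_k(X_1),\dots,p_k(X_m)$ at level $\alpha_k=\lfloor(n_k+1)\alpha\rfloor/(n_k+1)$. Thus $R_k$ is the largest $j\ge0$ such that at least $j$ of these $p$-values are at most $\alpha_kj/m$, and the $R_k$ smallest are rejected. Let $V_k$ count the rejected observations with $Y_i=k$. Then
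$$\text{SCW-FDR}=\mathbb E\,\frac VB,\qquad V=\sum_kV_k,\qquad B=\sum_k(R_k\vee1).$$
The class-wise FDR is $\mathbb E[V_k/(R_k\vee1)]$.

## 3 Theoretical Results

We use the following assumptions.

**Assumption 3.1.** The test pairs are i.i.d. Training sample $k$ is i.i.d. from $F_k$. These $K+1$ samples are independent.

**Assumption 3.2.** $0<\alpha\le1/4$ and $\max_k\pi_k\le\tau$, where $1/K\le\tau\le1$.

**Assumption 3.3.** The scores are fixed functions.

Assumption 3.1 makes the test labels random, as in the mixture model. It does not restrict the dependence among the $K$ scores of one observation. Assumption 3.3 covers oracle MMDCP and, by conditioning, scores fitted on independent data. Ties are allowed.

### 3.1 Worst-Case SCW-FDR of the MMDCP

Let $\Gamma(\alpha,K,\tau)$ be the supremum of the SCW-FDR of oracle MMDCP over all dimensions, sample sizes and distributions satisfying Assumptions 3.1 and 3.2.

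**Theorem 1.** *For $K\ge1$, $0<\alpha\le1/4$ and $1/K\le\tau\le1$,*
$$\Gamma(\alpha,K,\tau)\asymp\alpha\tau\log(e/\tau)+\frac{\alpha}{(1+\alpha K)^{3/4}}.\tag{1}$$
*The upper bound holds for all scores under Assumptions 3.1–3.3. The lower bound holds for both oracle and empirical MMDCP, even among distributions with bounded, compactly supported densities.*

The lower bound is proved in Sections 4.1–4.3 and the upper bound in Appendix A.4. Since $\log(eK)/K\le CK^{-3/4}$, we obtain the following.

**Corollary 1.** *For $0<\alpha\le1/4$,*
$$\Gamma(\alpha,K,1/K)\asymp\begin{cases}\alpha,&K\le1/\alpha,\\ \alpha^{1/4}K^{-3/4},&K>1/\alpha.\end{cases}$$

The upper bound comes from a general inequality. Let $(H_i,X_i)$, $i\le m$, be i.i.d. copies of $(H,X)$, where $H\subset[K]$ is the set of classes for which the observation is a true null. For each $k$, fix measurable sets $A_{k1}\subset\dots\subset A_{km}$ and put
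$$N_{kj}=\#\{i:X_i\in A_{kj}\},\qquad R_k=\max(\{0\}\cup\{j:N_{kj}\ge j\}).$$
Class $k$ rejects the $R_k$ observations in $A_{k,R_k}$, with $A_{k0}=\emptyset$. Now $V_k$ counts those with $k\in H_i$.

**Proposition 1.** *Suppose that*
$$m\,\mathbb P(k\in H,\ X\in A_{kj})\le q_kj\quad\text{for all }k,j.\tag{2}$$
*Write $q=\max_kq_k$ and $a=\sum_kq_k>0$.*

*(i) The class-wise FDR of class $k$ is at most $q_k$, and $\mathbb E[V/B]\le a$.*

*(ii) If $|H|\le1$, then $\mathbb E[V/B]\le C\{q+(1+a)^{1/2}a^{1/4}K^{-3/4}\}$.*

*(iii) If $\mathbb P(X\notin A_{km})\ge h>0$ whenever $q_k>0$, then*
$$\mathbb E[V/B]\le C\big[q+h^{-1/2}\min\{aK^{-1/2},(a/K)^{3/4}\}\big].$$

The proof occupies Appendices A.1–A.3. The proposition also covers empirical MMDCP in the regime of large training samples considered by Lin et al.

**Corollary 2.** *Under Assumptions 3.1 and 3.2, fix $m$ and the distributions, and let each $F_k$ have a density and finite variances. Then empirical MMDCP satisfies*
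$$\limsup_{\min_kn_k\to\infty}\text{SCW-FDR}\le C\{\alpha\tau+\alpha(1+\alpha K)^{-3/4}\}.$$
*For $\tau=1/K$, some such model attains this order.*

The proof is in Appendix A.4.

### 3.2 False Discovery Control at a Randomized Level

The example behind the second term of (1) is tuned to the level $\alpha$. A random level prevents such tuning.

**Theorem 2.** *Let $0<\delta\le1/2$, and let $\xi$ be uniform on $[1-\delta,1]$ and independent of the data. Run BH in class $k$ at level $\xi\alpha_k$. Under Assumptions 3.1–3.3, with the expectation also taken over $\xi$,*
$$\text{SCW-FDR}\le C\Big\{\alpha\tau\log(e/\tau)+\frac{\alpha\log(eK)}{\delta K}\Big\}\le\frac C\delta\,\alpha\tau\log(e/\tau).$$
*With oracle Mahalanobis scores, the worst case is at least $c\alpha\tau\log(e/\tau)$.*

The upper bound is proved in Appendix A.5 and the lower bound in Section 4.3. By Theorem 1, multiplying $\alpha$ by a deterministic factor in $[1/2,1]$ does not change the worst-case order.

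### 3.3 Relationship between SCW-FDR and Class-wise FDR

In MMDCP an observation is null for at most one class. This fails in multi-label problems, and when the same units are screened for several traits.

**Theorem 3.** *Let $0<\alpha\le1/4$. Let $(H_i,p_{i1},\dots,p_{iK})$, $i\le m$, be i.i.d., with $H_i\subset[K]$ and*
$$\mathbb P(k\in H_i,\ p_{ik}\le y)\le y\,\mathbb P(k\in H_i)\quad\text{for all }k\text{ and }y\in[0,1].$$
*Apply BH at level $\alpha$ to each of the $K$ columns. The supremum of the SCW-FDR over $m$ and all such distributions has order*
$$\min\{\alpha\sqrt K,\ \alpha^{3/4}\}.$$

*Proof.* The lower bound is proved in Section 4.4. For the upper bound, take $A_{kj}=\{p_k\le\alpha j/m\}$. For $s=0,1,\dots$, let $G_s$ contain the classes with $2^{-s-1}<\mathbb P(k\in H)\le2^{-s}$. For nonempty $G_s$, apply Proposition 1(iii) with $H\cap G_s$ in place of $H$, with $q_k=\alpha2^{-s}\mathbf 1\{k\in G_s\}$ and $h=2^{-s-2}$. This gives
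$$\mathbb E\sum_{k\in G_s}\frac{V_k}B\le C2^{-s/4}\min\{\alpha\sqrt K,\alpha^{3/4}\}.$$
Summing over $s$ completes the proof. ∎

Within each column the observations are independent and the FDR is at most $\alpha$. Nevertheless, the SCW-FDR can exceed $\alpha$ by a factor of order $\alpha^{-1/4}$.

## 4 Extremal Examples

### 4.1 Data Generation

We work in $\mathbb R^{K+1}$, with coordinates $0,\dots,K$. Let $D$ be a symmetric random variable in $(-1,1)$, and let $\zeta$ be an independent uniform sign. An inlier of class $l$ has
$$X_0=\zeta\sqrt{1+D},\qquad X_j=\eta_j+\tfrac14\mathbf 1\{j=l\}\quad(1\le j\le K).$$
If $D=0$, all $\eta_j$ equal $\zeta$. Otherwise $\eta_l=-\operatorname{sgn}D$, and $\eta_j=\operatorname{sgn}D$ for $j\ne l$.

The mean of class $l$ is $e_l/4$, where $e_l$ is the $l$th unit vector, and every coordinate has variance one. Hence $s_k(x)=\|x-e_k/4\|^2$. After subtracting the constant $K+1$, an inlier of class $l$ has scores
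$$s_l=D,\qquad s_k=D-\operatorname{sgn}D+\tfrac18\quad(k\ne l).\tag{3}$$
The outliers lie at one point $(x_0,\eta)$ with $\eta\in\{\pm1\}^K$, where
$$s_k=x_0^2-1-\eta_k/2+\tfrac1{16}.\tag{4}$$

To obtain bounded densities, add independent uniform noise on $[-\omega,\omega]^{K+1}$ to every observation. Choose $\omega=\omega(K)$ so small that the coordinates stay in $[-2,2]$ and the new oracle scores are within $1/100$ of (3) and (4).

The coordinates are bounded and have variances at least one. Hence, with probability tending to one as $\min_k n_k\to\infty$, uniformly in the law of $D$, the empirical and oracle scores differ by at most $1/100$ on $[-2,2]^{K+1}$. All values of (3) and (4) used below are multiples of $1/16$. On this event, both kinds of score therefore preserve every strict inequality between these values.

### 4.2 Basic Setting: Balanced Classes

Fix any $\epsilon\in(0,1/2]$, and put $\pi_k=(1-\epsilon)/K$ and $a_0=\alpha(1-\epsilon)$. Define
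$$m=\big\lfloor\min\{K,\sqrt{K/\alpha}\}\big\rfloor,\qquad d=\Big\lceil\frac{a_0(m+1/2)}{1+a_0}\Big\rceil,\qquad t=\frac{\alpha(m-d+1/2)}m.$$
Since $a_0\le1/4$, we have $1\le d\le(m+1)/2$. Let $D=\pm3/4$ with probability $t$ each, and $D=0$ otherwise. For the outliers take $x_0^2=3/2$ and $\eta\equiv1$. Call an inlier *special* if $D=3/4$.

As $\min_kn_k\to\infty$, both kinds of $p$-value converge to $U_k(x)=F_k\{s_k\ge s_k(x)\}$, by Lemma 2 in Appendix A.4. Equations (3) and (4) give the following values for class $k$.

| Observation | Score before noise | Limiting $p$-value |
|---|---|---|
| Special, class $k$ | $3/4$ | uniform on $(0,t)$ |
| Not special, class $k$ | $0$ or $-3/4$ | uniform on $(t,1)$ |
| Special, another class | $-1/8$ | $1-t$ |
| Not special, another class | $1/8$ or $3/8$ | $t$ |
| Outlier | $1/16$ | $t$ |

These limits almost surely avoid the critical values $\alpha j/m$. The SCW-FDR therefore converges to that of BH applied to the $U_k$ at level $\alpha$, which we now bound.

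The number $S$ of special test points is binomial with mean $\mu=a_0(m-d+1/2)$. Our choices give $\alpha m/4\le\mu\le\alpha m$ and $0\le d-\mu\le5/4$. We claim that
$$d\,\mathbb P(S=d)\ge c\min\{\mu,\sqrt\mu\}.\tag{5}$$
If $d=1$, then $\mu\le1$ and $\mathbb P(S=1)=\mu(1-\mu/m)^{m-1}\ge\mu/e$. If $d\ge2$, then $\mu\ge3/4$, and the mode $\lfloor(m+1)\mu/m\rfloor$ has probability at least $c/\sqrt\mu$ by Chebyshev's inequality. The value $d$ lies between zero and three steps above this mode. Each step multiplies the probability by at least $(m-d+1)\mu/(md)\ge1/8$. This proves (5).

Condition on $S=d$, on which points are special, and on their labels. Let $Q$ count the nonspecial inliers whose $p$-value for their own class is at most $\alpha$. Suppose that no inlier of some class has a $p$-value at most $\alpha$ for that class. Then at most $m-d$ of its $p$-values are at most $\alpha$, and they all equal $t>\alpha(m-d)/m$. Such a class rejects nothing, so
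$$B\le K+m(d+Q).$$

Fix a special point, with label $k$. Let $G$ be the event that no nonspecial point has label $k$. Since $m-d\le K-1$, its conditional probability is at least $(1-1/K)^{m-d}\ge1/e$. On $G$, the special point and all $m-d$ nonspecial points have $U_k\le t<\alpha(m-d+1)/m$. The special point is then falsely rejected.

Given $G$, the mean of $Q$ is at most $\alpha m$. The conditional mean of $B$ is therefore at most $K+m(2\alpha m+2)\le5K$. Jensen's inequality, summation over the $d$ special points and (5) give
$$\mathbb E\,\frac VB\ge\frac{d\,\mathbb P(S=d)}{5eK}\ge\frac cK\min\{\alpha K,(\alpha K)^{1/4}\}\ge\frac{c\alpha}{(1+\alpha K)^{3/4}}.$$
This proves the lower bound for the second term of (1), with an arbitrarily small outlier probability.

### 4.3 General Setting: Classes of Probability near $\tau$

Let $J=\lceil1/\tau\rceil\le K$ and $n_k=n$, with $n$ large. Put
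$$\epsilon=\frac8{\alpha(n+1)},\qquad u=\frac{\log(eJ)}n,\qquad\pi_k=\frac\epsilon K+\frac{1-2\epsilon}J\mathbf 1\{k\le J\}\le\tau.$$
Let $D=\pm7/8$ with probability $u$ each, and $D=\pm3/4$ with probability $1/2-u$ each. For the outliers take $x_0^2=5/4$, with $\eta_k=-1$ for $k\le J$ and $\eta_k=1$ otherwise. Their scores are $13/16$ and $-3/16$, respectively. An inlier has score at most $3/8$ for every class other than its own.

With probability tending to one, the order of the scores is preserved and at least a third of each training sample has $D>0$. Scores at most $3/8$ then have $p$-values at least $1/3>\alpha$. So class $k$ can reject only its own inliers and, if $k\le J$, outliers. Moreover, with probability tending to $1-(1-1/(eJ))^J>0.3$, some class $k_0\le J$ has no training point with $D=7/8$. Fix training samples with all these properties, and allow any BH levels in $[\alpha/4,\alpha]$.

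Let $N_0$ count the test outliers, and let $E_k$ count the test inliers of class $k$ with $D=7/8$. A class that rejects no outlier has $V_k=R_k$. A class that rejects an outlier also rejects these $E_k$ inliers, whose scores are higher. Hence every class satisfies
$$V_k\ge\phi_mR_k,\qquad\phi_m=\min_{l\le J}\frac{E_l}{E_l+N_0}.$$
Class $k_0$ gives each outlier the $p$-value $1/(n+1)=\alpha\epsilon/8$. It rejects all of them once $N_0\ge m\epsilon/2$. Thus, almost surely for large $m$,
$$\frac VB\ge\phi_m\frac{N_0}{N_0+K}\longrightarrow\frac{\pi_1u}{\pi_1u+\epsilon}.$$
As $n\to\infty$, the ratio $\pi_1u/\epsilon$ tends to $\alpha\log(eJ)/(8J)\le1$. Fatou's lemma now shows that the worst-case SCW-FDR is at least $c\alpha\tau\log(e/\tau)$. This completes the lower bounds in Theorems 1 and 2.

### 4.4 Extended Setting: Overlapping Null Sets

Let $r=\lfloor\min\{K,\alpha^{-1/2}\}\rfloor$ and $m=2r$. With probability $1/2$, an observation has $H=\emptyset$ and all its $p$-values equal $\alpha/2$. Otherwise it has $H=[K]$ and independent uniform $p$-values.

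With probability $\binom{2r}{r-1}4^{-r}\ge c/\sqrt r$, exactly $r-1$ observations have $H=\emptyset$. Condition on such a configuration of the $H_i$. Every null $p$-value at most $\alpha/2=\alpha r/m$ is rejected. A column with no null $p$-value at most $\alpha$ has no rejections. Given that a specified null $p$-value is at most $\alpha/2$, the mean of $B$ is therefore at most
$$K+2r\{1+K(r+1)\alpha\}\le7K.$$
There are $K(r+1)$ null $p$-values. By Jensen's inequality, the conditional SCW-FDR is at least $\alpha(r+1)/14$. The unconditional rate is at least $c\alpha\sqrt r$, which proves the lower bound in Theorem 3.

**Remark 1.** The conditional lower bound has order $\min\{\alpha K,\sqrt\alpha\}$. So the upper bound in Theorem 3 fails if the null sets are fixed in advance instead of being i.i.d.

## 5 Conclusion

For i.i.d. test points and $\alpha\le1/4$, we have determined the worst-case order of the SCW-FDR of oracle MMDCP, jointly in the level, the number of classes and the bound on the class probabilities. With balanced classes, the bound $\alpha$ has the best possible order until $K\asymp1/\alpha$. Beyond that point it improves by a factor of order $(\alpha K)^{3/4}$ and no more. A randomized level brings the rate within a logarithm of $\alpha/K$. We have not optimized the constants. For empirical MMDCP our upper bound is asymptotic in the training sample sizes, and a matching finite-sample bound is not proved here.

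## Appendix A: Proofs

### A.1 Leave-One-Out Bounds

Work in the setting of Proposition 1. Let $\mathcal F_i$ be generated by all observations except the $i$th, and let $N^i_{kj}$ be the counts without it. Put
$$R_k^{i+}=\max\{j\le m:N^i_{kj}\ge j-1\},\qquad R_k^{i-}=\max(\{0\}\cup\{j:N^i_{kj}\ge j\}).$$
Then $R_k^{i-}\le R_k\le R_k^{i+}$. By maximality, $N^i_{kj}=j-1$ at $j=R_k^{i+}$. We omit the superscript $i$ when $i=1$.

Call $(i,k)$ an *error* if $k\in H_i$ and class $k$ rejects $i$. We use the standard leave-one-out description of a step-up procedure (see, for example, Ferreira and Zwinderman, 2006). Rejection of $i$ implies $X_i\in A_{k,R_k^{i+}}$. Conversely, this inclusion forces $R_k=R_k^{i+}$ and hence rejection. By (2),
$$\mathbb P\big((i,k)\text{ is an error}\mid\mathcal F_i\big)\le q_kR_k^{i+}/m.\tag{A1}$$
Dividing by $R_k^{i+}$ and summing over $i$ bounds the class-wise FDR by $q_k$. Summing over $k$ proves Proposition 1(i).

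When $(i,k)$ is an error, $B$ is at least $R_k^{i+}$ and at least $\sum_l(R_l^{i-}\vee1)\ge K$. Hence (A1) also gives
$$\mathbb E\frac VB\le32q+\sum_kq_k\,\mathbb E\Big[\min\{1,R_k^+/K\}\,\mathbf 1\{R_k^+>32(R_k^-\vee1)\}\Big].\tag{A2}$$
We call the event in the indicator a *jump*.

Put $\Lambda_{kj}=m\mathbb P(X\in A_{kj})$, and call $(k,j)$ *regular* if $j/4\le\Lambda_{kj}\le4j$. For $m\ge2$, the binomial variable $N^i_{kj}$ has mean between $\Lambda_{kj}/2$ and $\Lambda_{kj}$. If $j\ge2$ and $(k,j)$ is not regular, this mean is at most $(j-1)/2$ or at least $2j$. Chernoff's inequalities give
$$\mathbb P(R_k^+=j)\le Ce^{-cj}\quad\text{if }(k,j)\text{ is not regular},\tag{A3}$$
the case $j=1$ being trivial.

### A.2 Anti-concentration for Many Step-up Procedures

**Lemma 1.** *Let $w_k\ge0$ sum to one and let $v>0$. Let $W_k\subset[m]$ be deterministic sets with $v\le\Lambda_{kj}\le m-v$ for all $j\in W_k$. Define*
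$$Z_k=\max_{j\in W_k}(N_{kj}-j),\qquad\rho(t)=\sum_kw_k\mathbf 1\{Z_k\ge t\},$$
*with $Z_k=-\infty$ if $W_k$ is empty. Then*
$$\mathbb E\big[\rho(-1)^{1/8}-\rho(1)^{1/8}\big]\le Cv^{-1/2}.$$

*Proof.* We may assume $v\ge1$ and omit the classes with empty $W_k$. Fix $t\in\{0,1\}$ and add an independent observation $X_{m+1}$. Let $f_k$ be the indicator of $Z_k\ge t$, computed from all $m+1$ observations. Put $\rho'=\sum_kw_kf_k$ and $g_k=w_kf_k/(\rho')^{7/8}$, with $0/0=0$. Then $\rho(t)\le\rho'\le\rho(t-1)$.

Let $I_k$ be the smallest of the sets $A_{kj}$, $j\in W_k$, and let $O_k$ be the complement of the largest. A point of $I_k$ raises all the counts indexed by $W_k$, and a point of $O_k$ raises none. Therefore
$$g_k\ge\frac{w_k\mathbf 1\{Z_k\ge t-1\}}{\rho(t-1)^{7/8}}\ \text{ if }X_{m+1}\in I_k,\qquad g_k\le\frac{w_k\mathbf 1\{Z_k\ge t\}}{\rho(t)^{7/8}}\ \text{ if }X_{m+1}\in O_k.$$
Set $\psi_k=\mathbf 1_{I_k}/\mathbb P(X\in I_k)-\mathbf 1_{O_k}/\mathbb P(X\in O_k)$, and let $\bar\psi_k$ be its average over the $m+1$ observations. Since $g_k$ is symmetric in these observations,
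$$\mathbb E\big[\rho(t-1)^{1/8}-\rho(t)^{1/8}\big]\le\mathbb E\sum_kg_k\psi_k(X_{m+1})=\mathbb E\sum_kg_k\bar\psi_k.$$
Hölder's inequality gives $\sum_kg_k\bar\psi_k\le(\sum_kw_k\bar\psi_k^8)^{1/8}$. By Jensen's inequality, the expectation is at most $\max_k\|\bar\psi_k\|_8$.

Each $\bar\psi_k$ is a difference of two variables of the form $(S-\mu)/\mu$, where $S$ is binomial with mean $\mu\ge v\ge1$. Rosenthal's inequality gives $\|S-\mu\|_8\le C\sqrt\mu$, so $\|\bar\psi_k\|_8\le Cv^{-1/2}$. Add the bounds for $t=0$ and $t=1$. ∎

### A.3 Proof of Proposition 1(ii) and (iii)

For each *scale* $r\in\{m,m/2,m/4,\dots\}$, define the window
$$W_{kr}=\{j:(k,j)\text{ is regular and }r/2<\Lambda_{kj}\le r\},$$
and take it empty if $q_k=0$. Its elements satisfy $r/8<j\le4r$. An error $(i,k)$ has scale $r$ if $R_k\in W_{kr}$. Put
$$w_k=q_k/a,\qquad r_0=\sqrt{K/a},\qquad L_r=\lceil(r/r_0)^{1/4}\rceil.$$
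Let $\kappa=1+a$ in case (ii) and $\kappa=a/h$ in case (iii). We first prove
$$\mathbb E[V/B]\le C\{q+\kappa^{1/2}a^{1/4}K^{-3/4}\}.\tag{A4}$$
The *contribution* of a set of errors is the expectation of its size divided by $B$.

**Step 1: errors with no scale.** By (A1), (A3) and $B\ge K$, these contribute at most $CK^{-1}\sum_kq_k\sum_jje^{-cj}\le Cq$.

**Step 2: errors of scale $r$ with $V_k>L_r$.** The classes with $V_k\le384qR_k$ contribute at most $384q$ in total. For the others,
$$V_k>\ell:=\max\{L_r,\lfloor48qr\rfloor\}\ge24qr.$$
At scale $r$, $V_k$ is at most the number $\widetilde V$ of observations with $k\in H_i$ and $X_i\in A_{k,\max W_{kr}}$. This number is binomial with mean $\lambda\le4q_kr$, so $e\lambda/\ell\le1/2$ and
$$\mathbb E[\widetilde V\mathbf 1\{\widetilde V>\ell\}]=\lambda\,\mathbb P\{\mathrm{Bin}(m-1,\lambda/m)\ge\ell\}\le\lambda(e\lambda/\ell)^\ell\le2e\lambda^22^{-L_r}.$$
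Summing over $k$ and $r$ and dividing by $K$ gives at most $Cq\sum_r(r/r_0)^22^{-L_r}\le Cq$.

**Step 3: stable errors.** Define
$$\rho_r=\sum_kw_k\mathbf 1\{N_{kj}\ge j\text{ for some }j\in W_{kr}\}.$$
Define $\rho_r^{i-}$ and $\rho_r^{i+}$ by replacing $N_{kj}$ with $N^i_{kj}$ and $N^i_{kj}+1$, respectively. Then $\rho_r^{i-}\le\rho_r\le\rho_r^{i+}$. A class counted in $\rho_r$ has $r<8R_k$, and such scales sum to at most $16R_k$. Hence
$$a\sum_rr\rho_r\le16qB.\tag{A5}$$
Also, (A1) gives
$$m\,\mathbb E\big[\#\{k:(i,k)\text{ is an error of scale }r\}\mid\mathcal F_i\big]\le4ar\rho_r^{i+}.\tag{A6}$$

Call an error $(i,k)$ of scale $r$ *stable* if $\rho_r^{i-}\ge\rho_r^{i+}/2$. In case (ii), also call an error of scale $m$ stable if $\rho_m\ge\rho_m^{i+}/2$.

Fix $i$. The set of scales satisfying the first condition is $\mathcal F_i$-measurable. Let $\Sigma$ be the sum of $ar\rho_r^{i+}$ over this set. By (A5), $B\ge\Sigma/(32q)$. By (A6), observation $i$ makes at most $4\Sigma/m$ errors at these scales in conditional expectation. These errors contribute at most $128q/m$.

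Under the second condition, (A5) gives $B\ge am\rho_m^{i+}/(32q)$, and (A6) again bounds the contribution by $128q/m$. All stable errors together contribute at most $256q$.

**Step 4: many unstable errors force a rare event.** Define
$$\beta_r^i=m\,\mathbb E\big[\#\{k:(i,k)\text{ is an unstable error of scale }r\}\mid\mathcal F_i\big]\le4ar\rho_r^{i+}.$$
Fix $r$ and $b\in\{2^s:s\in\mathbb Z\}$ with $b\le4ar$. In case (iii), put $\widetilde W_k=W_{kr}$. In case (ii), put
$$\widetilde W_k=\{j\in W_{kr}:m-\Lambda_{kj}\ge b/4\}.$$
Define $\tilde\rho^{\pm}$ like $\rho_r^{i\pm}$, using these windows. We claim that
$$\beta_r^i\ge b\quad\Longrightarrow\quad\tilde\rho^+-\tilde\rho^-\ge\rho_r^{i+}/4.\tag{A7}$$
In case (iii) this follows from the definition of instability. The same applies in case (ii) when $r<m$. Indeed, $b\le\beta_r^i\le m$ and $m-\Lambda_{kj}\ge m/2$, so the windows are unchanged.

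Now consider case (ii) with $r=m$, and fix the other observations. Let $\mathcal U$ be the set of values of $(H_i,X_i)$ that produce an unstable error of scale $m$ at $i$. Since $|H_i|\le1$, its probability is $\beta_m^i/m\ge b/m$. Call $k$ *pivotal* if $\max_{j\in W_{km}}(N^i_{kj}-j)=-1$, and let $j_k$ be the largest maximizer. On $\mathcal U$,
$$\sum_{k\text{ pivotal}}w_k\mathbf 1\{X_i\notin A_{k,j_k}\}=\rho_m^{i+}-\rho_m>\rho_m^{i+}/2.$$
Average this inequality over $\mathcal U$. If $j_k\notin\widetilde W_k$, then $\mathbb P(X_i\notin A_{k,j_k}\mid\mathcal U)\le1/4$. These classes account for at most $\rho_m^{i+}/4$ of the average. So the pivotal classes with $j_k\in\widetilde W_k$ have total weight at least $\rho_m^{i+}/4$. Each of them is counted in $\tilde\rho^+$ and not in $\tilde\rho^-$, which proves (A7).

Let $\tilde\rho(t)$ be the full-sample quantity of Lemma 1 for the windows $\widetilde W_k$. Then $\tilde\rho(-1)\ge\tilde\rho^+$ and $\tilde\rho(1)\le\tilde\rho^-$. If $\beta_r^i\ge b$, then concavity, (A7) and $\tilde\rho^+\le\rho_r^{i+}$ give
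$$(\tilde\rho^+)^{1/8}-(\tilde\rho^-)^{1/8}\ge\tfrac1{32}(\rho_r^{i+})^{1/8}.$$
Hence, for every $i$, the event $\{\beta_r^i\ge b\}$ is contained in
$$\mathcal E_{rb}=\Big\{\tilde\rho(-1)^{1/8}-\tilde\rho(1)^{1/8}\ge\tfrac1{32}\big(\tfrac b{4ar}\big)^{1/8}\Big\},$$
which does not depend on $i$.

Lemma 1 applies with $v=\min\{r/2,b/4\}$ in case (ii) and $v=hr/2$ in case (iii). In both cases $v\ge b/(8\kappa)$. Markov's inequality yields
$$\mathbb P(\mathcal E_{rb})\le C\kappa^{1/2}(ar)^{1/8}b^{-5/8}.\tag{A8}$$

**Step 5: the remaining errors.** Let $T_{rb}$ count the unstable errors $(i,k)$ of scale $r$ with $V_k\le L_r$ and $b\le\beta_r^i<2b$. Almost surely, these counts cover all errors not treated in Steps 1–3.

Conditioning on each $\mathcal F_i$ gives $\mathbb ET_{rb}\le2b\,\mathbb P(\mathcal E_{rb})$. In addition, $T_{rb}$ vanishes outside $\mathcal E_{rb}$, and
$$T_{rb}\le L_r\,\#\{k:R_k>r/8\}\le8L_rB/r.$$
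Combining both bounds with (A8), we obtain
$$\mathbb E\frac{T_{rb}}B\le C\kappa^{1/2}(ar)^{1/8}b^{-5/8}\min\Big\{\frac bK,\frac{L_r}r\Big\}.$$

Write $\theta=\kappa^{1/2}a^{1/4}K^{-3/4}$. For $r\le r_0$, use the first term of the minimum and sum over $b\le4ar$. The result is at most
$$C\kappa^{1/2}\sqrt{ar}/K=C\theta(r/r_0)^{1/2}.$$
For $r>r_0$, split the sum at $b=KL_r/r$. Both parts are geometric, and their total is at most
$$C\kappa^{1/2}(ar)^{1/8}K^{-1}(KL_r/r)^{3/8}=C\theta(r_0/r)^{1/4}L_r^{3/8}\le C\theta(r_0/r)^{5/32}.$$
Summing over the scales gives $C\theta$ and proves (A4). This establishes (ii), and the bound involving $(a/K)^{3/4}$ in (iii).

**Step 6: the other bound in (iii).** We use (A2). By (A3), irregular values of $R_k^+$ add at most $Ca/K\le Cq$. If there is a jump with $R_k^+\in W_{kr}$, then $R_k^-<r/8$. Thus $\max_{j\in W_{kr}}(N^1_{kj}-j)=-1$, and the corresponding full-sample maximum lies in $\{-1,0\}$. Lemma 1, with all weight on class $k$, bounds the probability of this event by $C(hr)^{-1/2}$. Therefore
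$$\mathbb E\frac VB\le Cq+Ca\sum_r\min\{1,4r/K\}(hr)^{-1/2}\le Cq+\frac{Ca}{\sqrt{hK}}.\qquad∎$$

### A.4 Proofs of the Upper Bound in Theorem 1 and of Corollary 2

Condition on the training samples, and set
$$A_{kj}=\{x:p_k(x)\le\alpha_kj/m\},\qquad M_k=\sup_{y>0}\frac{F_k\{p_k\le y\}}y.$$
Take $H=\{Y\}$ for inliers and $H=\emptyset$ for outliers. Then (2) holds with $q_k=\alpha\pi_kM_k$.

We control $M_k$ through uniform order statistics, as in the calibration-conditional analysis of Bates et al. (2023). Write $n=n_k$. For $\ell\le n$, the inequality $p_k(x)\le\ell/(n+1)$ means that $s_k(x)$ exceeds the $\ell$th largest training score. Generate these scores by the quantile transform. Then $F_k\{p_k\le\ell/(n+1)\}\le U_{(\ell)}$, the $\ell$th smallest of $n$ independent uniform variables. For $x\ge4$, Chernoff's inequality gives $\mathbb P\{U_{(\ell)}>x\ell/(n+1)\}\le e^{-x\ell/16}$. A union bound yields
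$$\mathbb P(M_k>x)\le Ce^{-x/16}.$$
It follows that $\mathbb Ea\le C\alpha$. Taking $x=16\log(e/\tau)$, we also get
$$\mathbb Eq\le\alpha\tau x+\alpha\sum_k\pi_k\,\mathbb E(M_k-x)_+\le C\alpha\tau\log(e/\tau).\tag{A9}$$

Proposition 1(i) now bounds the SCW-FDR by $C\alpha$. Since $(1+a)^{1/2}a^{1/4}\le a^{1/4}+a^{3/4}$, Proposition 1(ii) and Jensen's inequality bound it by
$$C\{\alpha\tau\log(e/\tau)+\alpha^{1/4}K^{-3/4}\}.$$
The smaller of these two bounds gives (1). ∎

**Lemma 2.** *Let $F_k$ be fixed, with a density and finite variances. For oracle and for empirical Mahalanobis scores, and for each $x$, $p_k(x)\to U_k(x)=F_k\{s_k\ge s_k(x)\}$ almost surely as $n_k\to\infty$. Under $F_k$, $U_k(X)$ is uniform.*

*Proof.* The level sets of the oracle score are Lebesgue null, so its distribution is continuous and $U_k(X)$ is uniform. The empirical score converges to the oracle score uniformly on balls, almost surely. Fix a ball containing $x$ and a number $\gamma>0$. By the strong law, all limit points of $p_k(x)$ lie between $F_k\{s_k\ge s_k(x)+\gamma\}$ and $F_k\{s_k\ge s_k(x)-\gamma\}$, up to the mass outside the ball. Enlarge the ball and let $\gamma\to0$. ∎

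*Proof of Corollary 2.* Given the training samples, (2) holds with
$$q_k=\pi_k\max_{j\le m}\frac mjF_k\{p_k\le\alpha j/m\}.$$
By Lemma 2, Fubini's theorem and dominated convergence, $q_k\to\alpha\pi_k$ almost surely. Apply Proposition 1(i) and (ii) conditionally, and use $V/B\le1$ to pass to the limit. The example of Section 4.2 gives the last assertion. ∎

### A.5 Proof of the Upper Bound in Theorem 2

Given $\xi$ and the training samples, (A2) holds with $q_k=\alpha\pi_kM_k$. These numbers do not depend on $\xi$. We average (A2) over $\xi$ with all the data fixed.

Fix $k$ and $u\in\{32,64,\dots\}$. Let $\Xi$ be the set of $\xi\in[1-\delta,1]$ for which class $k$ has a jump with $u<R_k^+\le2u$. On $\Xi$ we have $R_k^-<u/16$.

Take $\xi\in\Xi$ and $j=R_k^+(\xi)$. Then $j-1\ge u$ of the other observations have $p$-values at most $\xi\alpha_kj/m$. If $\xi'\ge\xi+1/u$, then $\xi'(j-1)\ge\xi j$. Hence $R_k^-(\xi')\ge u$ and $\xi'\notin\Xi$. So $\Xi$ has diameter at most $1/u$ and probability at most $1/(\delta u)$.

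The average of the sum in (A2) is therefore at most
$$a\sum_u\frac{\min\{1,2u/K\}}{\delta u}\le\frac{Ca\log(eK)}{\delta K}.$$
The first inequality of the theorem follows from $\mathbb Ea\le C\alpha$ and (A9). The second holds because $x\log(e/x)$ increases on $(0,1]$ and $\tau\ge1/K$. ∎
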